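\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Aux}{\mathsf{P}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{Agent-level optimal control of dynamically decoupled systems\\
with processing delays and multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashyap and Lessard found the optimal LQG controller for dynamically decoupled
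agents that exchange information with a fixed delay. We extend their theorem to
plants with state- and input-dependent Brownian noise, which may be shared among
agents, and to arbitrary fixed delays obeying the triangle inequality. We assume
that agents measure the multiplicative and shared noises acting on them, and we
impose mean-square stabilizability, detectability, and coercivity conditions.
The closed loop is no longer Gaussian and the problem no longer splits by agent.
We obtain a controller that is optimal among all causal finite-power policies,
linear or not, from a Riccati equation indexed by the times that the agents must
still wait for a piece of information. In general this controller is a
geometrically convergent Volterra series. When no noise is shared, it reduces to
a local filter followed by LTI and FIR blocks, and an agent that measures its
own state need not measure any noise.
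\end{abstract}

\section{Introduction}\label{sec:intro}

The noise in a control system can be \emph{additive}, with an intensity that is
fixed in advance, or \emph{multiplicative}, with an intensity that scales with
the state or the input. Thrust errors proportional to the commanded thrust are
multiplicative. So are fluctuations of a drag coefficient, which may be common
to several nearby vehicles.

The distinction matters when agents cooperate over a network. An agent that
reacts to a neighbor's disturbance generates noise of its own. The others learn
of that noise after a delay, react to it, and generate more.

We study $N$ agents with dynamics and measurements
\begin{equation}\label{eq:plant}
\begin{aligned}
dx_i &= (A_ix_i+B_iu_i)\,dt+B_{1,i}\,dw_i
 +\sum_{k:\,i\in I_k}(G_{ik}x_i+H_{ik}u_i+b_{ik})\,d\beta_k,\\
dy_i &= C_{2,i}x_i\,dt+D_{21,i}\,dw_i .
\end{aligned}
\end{equation}
The vectors $w_i$ and the scalars $\beta_1,\dots,\beta_q$ are independent
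standard Brownian motions. The noise $\beta_k$ acts on a nonempty set $I_k$ of
agents, and these agents measure it. We call it \emph{local} if $|I_k|=1$ and
\emph{shared} otherwise. The $w_i$ are not measured. The cost is the average
power of $z=C_1x+D_{12}u$, where $C_1$ and $D_{12}$ may be dense.

Whatever agent $i$ knows reaches agent $j$ after a delay
$\tau_{ji}\in[0,\infty]$, where
\begin{equation}\label{eq:triangle}
\tau_{ii}=0,\qquad \tau_{jl}\le\tau_{ji}+\tau_{il}.
\end{equation}
Shortest-path delays in any weighted directed graph satisfy~\eqref{eq:triangle}.
The problem of Kashyap and Lessard~\cite{KL20} is the case $q=0$, with
$\tau_{ji}=\tau$ if $j\ne i$ is reachable from $i$ and $\tau_{ji}=\infty$ if it
is not.

The terms in $\beta_k$ cannot be ignored at the design stage, even for one
stable agent. For $dx=(-x+u)\,dt+2u\,d\beta_1+d\beta_2$ with cost $3x^2+u^2$, the
LQG gain is $u=-x$. It gives $\frac{d}{dt}\E x^2=1$ and hence an infinite cost.

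\paragraph{Summary of relevant literature.}
With additive noise, the problem is quadratically invariant~\cite{RL06} and
splits into one subproblem for each agent's noise~\cite{KimLall,KL19}. The main
theorem of~\cite{KL20} solves these subproblems for stable plants and a common
delay by loop shifting~\cite{MPS12}. The closest later work is~\cite{KL22},
which admits unstable plants and computes the optimal cost. Unequal delays can
be handled by combining the same splitting with the multiple-delay solution of
Moelja and Meinsma~\cite{MM05}, and we claim no novelty for that case. All of
these results rest on superposition, which multiplicative noise destroys.

Centralized control with multiplicative noise goes back to Wonham~\cite{Wonham};
see also~\cite{Damm}. Input delays were treated much later. Zhang and
Xu~\cite{ZX17} solved the continuous-time problem with one input delay, and
extensions include~\cite{LZ16,WZX21}. Input delays produce information sets that
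are ordered by inclusion, whereas here each agent may know something that no
other agent knows. Decentralized problems with randomly switching parameters
have been solved in discrete time for a local and a remote
controller~\cite{AON18}. To our knowledge, the problem with multiplicative noise
and a general matrix of communication delays has not been solved before.

Two earlier ideas enter our proof. Lamperski and Lessard~\cite{LL15} sort
additive noise terms according to which agents know them. Chaos expansions have
been used to turn stochastic linear-quadratic problems into deterministic
ones~\cite{LMT16}. We sort \emph{products} of noise increments according to how
long each agent must wait to know all of the factors.

\paragraph{Overview.}
Section~\ref{sec:prelim} gives the notation, the assumptions, and the local
filters. Section~\ref{sec:main} presents the optimal controller and its cost
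(Theorem~\ref{thm:main}), followed by an LTI and FIR realization of the
regulator when all noises are local (Theorem~\ref{thm:local}).
Section~\ref{sec:limits} recovers the optimal controllers of~\cite{KL20,KL22}
and treats zero and infinite delays. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $|x|_M^2:=x^\tp Mx$. The matrices $A$, $B$, $G_k$, $H_k$ are
block-diagonal with blocks $A_i$, $B_i$, $G_{ik}$, $H_{ik}$, and $b_k$ stacks
the $b_{ik}$. Blocks with $i\notin I_k$ are zero. The $i$th block column of the
identity is $E_i$, and $M_{ii}$ is the $i$th diagonal block of $M$. A linear
It\^o equation is \emph{mean-square stable} if the second moments of its
solutions decay exponentially.

\paragraph{Waiting vectors.}
A \emph{waiting vector} is a point $r\in[0,\infty]^N$. Its entry $r_j$ is the
time left until agent $j$ learns a given piece of information, and agent $j$ is
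\emph{informed} if $r_j=0$. For $0\le a<\infty$, define
\[
(r\ominus a)_j:=\max(r_j-a,0),\qquad (r\vee r')_j:=\max(r_j,r'_j).
\]
Fresh data from agent $i$ has waiting vector
$\tau_{:i}:=(\tau_{1i},\dots,\tau_{Ni})$. A fresh increment of $\beta_k$ has
waiting vector $d_k$, with entries $d_{jk}:=\min_{i\in I_k}\tau_{ji}$. For an
input weight $R\succ0$, the matrix $R^{[r]}$ is obtained by inverting the
principal block of the informed agents and padding the result with zeros.

\paragraph{Problem statement.}
We take $x_i(0)=0$. If $G_{ik}=0$ for all $k$, we also allow a \emph{stationary
start}: $x_i(0)$ is centered Gaussian and independent of everything else, and
its covariance solves the algebraic Riccati equation of the Kalman filter.

Let $(x_i^0,y_i^0)$ solve~\eqref{eq:plant} with $u_i=0$ and $b_{ik}=0$. The
information of agent $j$ at time $t$ is the completed $\sigma$-algebra
\[
\G^j_t:=\sigma\bigl(\,y_i^0(s),\ s\le t-\tau_{ji};\quad
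 \beta_k(s),\ s\le t-d_{jk};\quad\text{all $i$ and $k$}\,\bigr).
\]
Using uncontrolled measurements is the usual way to avoid a circular
definition~\cite{GL13}. It covers all well-posed feedback laws based on the
delayed measurements. Indeed, $y_i-y_i^0$ is a causal function of $u_i$ and of
the $\beta_k$ that agent $i$ measures. By~\eqref{eq:triangle}, the loop
equations for $\{y_i(s),u_i(s): s\le t-\tau_{ji}\}_i$ therefore form a closed
system, and its exogenous inputs generate $\G^j_t$.

A policy is \emph{admissible} if each $u_j$ is progressively measurable with
respect to $\G^j$ and
$\limsup_{T\to\infty}\frac1T\E\int_0^T(|x|^2+|u|^2)\,dt<\infty$. No linearity
is imposed. The problem is to
\begin{equation}\label{eq:opt}
\underset{u\text{ admissible}}{\text{minimize}}\qquad
J(u):=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|z|^2\,dt .
\end{equation}

\begin{assumption}[System assumptions]\label{ass}
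In addition to~\eqref{eq:triangle}, the following hold.
\begin{enumerate}
\item[A1.] $D_{12}^\tp D_{12}\succ0$ and $D_{21,i}D_{21,i}^\tp=I$. Each
$\beta_k$ is either \emph{additive} ($G_k=0$ and $H_k=0$) or
\emph{multiplicative} ($b_k=0$).
\item[A2.] For each $i$, either $B_{1,i}=0$ and $x_i(0)=0$, or there is an $L_i$
for which $d\xi=(A_i+L_iC_{2,i})\xi\,dt+\sum_kG_{ik}\xi\,d\beta_k$ is
mean-square stable.
\item[A3.] There is an $F_d=\blkdiag(\{F_{d,i}\})$ such that, with
$\hat A:=A+BF_d$ and $\hat G_k:=G_k+H_kF_d$, the system
\begin{equation}\label{eq:hom}
dx=(\hat Ax+Bv)\,dt+\sum_k(\hat G_kx+H_kv)\,d\beta_k
\end{equation}
is mean-square stable for $v=0$.
\item[A4.] Let $\hat C:=C_1+D_{12}F_d$. There is an $\varepsilon>0$ such that,
for $x(0)=0$ and every adapted square-integrable $v$ in~\eqref{eq:hom},
\[
\E\int_0^\infty|\hat Cx+D_{12}v|^2dt\ge\varepsilon\,\E\int_0^\infty|v|^2dt .
\]
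\end{enumerate}
\end{assumption}

Conditions A2 and A3 are detectability and stabilizability conditions on the
individual agents. The plants may be unstable. Condition A4 holds whenever
$\bmat{C_1&D_{12}}$ has full column rank. Without multiplicative noise, it says
that $(A,B,C_1,D_{12})$ has no invariant zeros on the imaginary axis, as is
assumed in~\cite{KL20,KL22}.

\paragraph{Local filters.}
Agent $i$ runs the following filter, starting from $\hat x_i(0)=0$ and
$Y_i(0)=\operatorname{cov}x_i(0)$:
\begin{equation}\label{eq:filter}
\begin{aligned}
d\hat x_i&=(A_i\hat x_i+B_iu_i)\,dt
 +\textstyle\sum_k(G_{ik}\hat x_i+H_{ik}u_i+b_{ik})\,d\beta_k+K_i\,d\nu_i,\\
d\nu_i&=dy_i-C_{2,i}\hat x_i\,dt,\qquad
 K_i=Y_iC_{2,i}^\tp+B_{1,i}D_{21,i}^\tp,\\
dY_i&=\bigl(\mathcal L_i(Y_i)-K_iK_i^\tp\bigr)dt
 +\textstyle\sum_k(G_{ik}Y_i+Y_iG_{ik}^\tp)\,d\beta_k,
\end{aligned}
\end{equation}
where $\mathcal L_i(Y):=A_iY+YA_i^\tp+\sum_kG_{ik}YG_{ik}^\tp
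+B_{1,i}B_{1,i}^\tp$. In the first alternative of A2 we have $Y_i=0$ and
$\hat x_i=x_i$, which models local state feedback.

\begin{lem}\label{lem:filter}
Suppose Assumption~\ref{ass} holds and $u$ is admissible.
\begin{enumerate}
\item[(i)] The $\nu_i$ do not depend on $u$. Together with the $\beta_k$, they
are independent standard Brownian motions. Replacing $y_i^0$ by $\nu_i$ does not
change $\G^j_t$.
\item[(ii)] $\E|z(t)|^2=\E|C_1\hat x(t)+D_{12}u(t)|^2
+\tr\bigl(C_1\blkdiag(\{\E Y_i(t)\})C_1^\tp\bigr)$ and
$\E|x(t)|^2=\E|\hat x(t)|^2+\sum_i\tr\E Y_i(t)$.
\item[(iii)] $\E Y_i(t)$ has a finite limit $\bar Y_i$, and
$\frac1T\int_0^T\E K_iK_i^\tp dt\to\Sigma_i:=\mathcal L_i(\bar Y_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
See Step~1 of Appendix~\ref{app:main}.
\end{proof}

We collect the $\beta_k$ and the scalar components of the $\nu_i$ in one list
$(W_k)$. A component $W_k$ of $\nu_i$ counts as an additive noise. It has
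$\hat G_k=0$, $H_k=0$, and $d_k:=\tau_{:i}$, and its coefficient $b_k(t)$ is the
corresponding column of $E_iK_i(t)$. With $v:=u-F_d\hat x$, the filters become
\begin{equation}\label{eq:reduced}
d\hat x=(\hat A\hat x+Bv)\,dt+\sum_k(\hat G_k\hat x+H_kv+b_k)\,dW_k .
\end{equation}

\section{Main Result}\label{sec:main}

We assign a cost matrix $X(r)\succeq0$ to each waiting vector $r$. If a part of
the state with waiting vector $r$ is multiplied by $dW_k$, the product has
waiting vector $r\vee d_k$. This leads to the weights
\begin{equation}\label{eq:weights}
\Omega_X(r)=\bmat{Q(r)&S(r)^\tp\\S(r)&R(r)}
:=\bmat{\hat C^\tp\\D_{12}^\tp}\bmat{\hat C&D_{12}}
+\sum_k\bmat{\hat G_k^\tp\\H_k^\tp}X(r\vee d_k)\bmat{\hat G_k&H_k}
\end{equation}
and the gain
\begin{equation}\label{eq:gain}
F(r):=-R(r)^{[r]}\bigl(B^\tp X(r)+S(r)\bigr).
\end{equation}
Define $\T X$ through the deterministic linear-quadratic problem
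\begin{equation}\label{eq:T}
\xi^\tp(\T X)(r)\,\xi:=\inf_v\int_0^\infty
\bmat{x\\v}^\tp\Omega_X(r\ominus a)\bmat{x\\v}da,\qquad
\dot x=\hat Ax+Bv,\quad x(0)=\xi,
\end{equation}
where $v\in L^2$ and $v_j=0$ on $[0,r_j)$. Finally, let $\bar X$ solve
$\hat A^\tp\bar X+\bar X\hat A+\sum_k\hat G_k^\tp\bar X\hat G_k
+\hat C^\tp\hat C=0$.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $X_0\equiv\bar X$ and
$X_{m+1}:=\T X_m$. There are constants $c<\infty$ and $\theta<1$ for which the
following hold.
\begin{enumerate}
\item[(a)] The $X_m$ converge to a continuous function $X=\T X$, and
$0\preceq X_m(r)-X(r)\preceq c\,\theta^mI$ for all $r$. Along each ray
$a\mapsto r\ominus a$, except at the points $a=r_j$, this function satisfies
\begin{equation}\label{eq:riccati}
-\frac{dX}{da}=\hat A^\tp X+X\hat A+Q-F^\tp RF,
\end{equation}
where $X$, $Q$, $R$, $F$ are evaluated at $r\ominus a$.

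\item[(b)] An optimal policy for~\eqref{eq:opt} consists of the
filters~\eqref{eq:filter} and $u=F_d\hat x+v$, where
\begin{equation}\label{eq:series}
v(t)=\sum_{n\ge0}\ \sum_{k_0,\dots,k_n}\ \int\limits_{0<s_0<\dots<s_n<t}
\!\!\!F(r_{n+1}^-)\,\Phi_nM_n\cdots\Phi_1M_1\Phi_0\,b_{k_0}(s_0)\,
dW_{k_0}(s_0)\cdots dW_{k_n}(s_n).
\end{equation}
Here $k_0$ is additive, $k_1,\dots,k_n$ are multiplicative, $s_{n+1}:=t$, and
\[
r_0:=d_{k_0},\quad r_{l+1}^-:=r_l\ominus(s_{l+1}-s_l),\quad
r_l:=r_l^-\vee d_{k_l},\quad M_l:=\hat G_{k_l}+H_{k_l}F(r_l^-).
\]
The matrix $\Phi_l$ is the transition matrix of
$\dot x=(\hat A+BF(r_l\ominus a))x$ from $a=0$ to $a=s_{l+1}-s_l$.

\item[(c)] With $\bar Y:=\blkdiag(\{\bar Y_i\})$, the optimal cost is
\begin{equation}\label{eq:cost}
J^\star=\tr(C_1\bar YC_1^\tp)+\sum_{i=1}^N\tr\bigl(X(\tau_{:i})_{ii}\Sigma_i\bigr)
+\sum_{k=1}^q b_k^\tp X(d_k)\,b_k .
\end{equation}
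Keeping only the terms $n<m$ in~\eqref{eq:series} gives an admissible policy
with cost at most $J^\star+c\,\theta^m$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The $j$th block row of $F(r_{n+1}^-)$ vanishes unless agent $j$ has received all
$n+1$ increments. Each agent can therefore evaluate its own block
of~\eqref{eq:series}, provided that agent $i$ transmits $K_i\,d\nu_i$ and the
$\beta_k$ that it measures. The controller has an observer--regulator form: it
splits $\hat x(t)$ into orthogonal parts according to their waiting vectors, and
applies the gain $F(r)$ to the part with waiting vector $r$
(see~\eqref{eq:feedback}).

Only $r=0$ and maxima of vectors of the form $d_k\ominus a$ are needed. With
shared noise, these can fill a region of dimension greater than one. For
example, take three agents with all off-diagonal delays equal to $\tau$, and a
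noise shared by agents 2 and 3. If this noise multiplies an innovation of
agent~2 of age $a$, then $a'$ seconds later the product has waiting vector
$(\tau-a',\,0,\,\tau-a-a')$, as long as $a+a'\le\tau$.

When all noises are local, only the $N$ rays $\tau_{:i}\ominus a$ matter and the
series can be summed. Given matrices $P_i\succeq0$, define the constant weight
$\Omega^P$ by
\begin{equation}\label{eq:inflate}
\bmat{x\\v}^\tp\Omega^P\bmat{x\\v}
:=|\hat Cx+D_{12}v|^2+\sum_{i,k}|\hat G_{ik}x_i+H_{ik}v_i|_{P_i}^2 .
\end{equation}
Restrict $\hat A$, $B$, and $\Omega^P$ to the descendants
$\underline i:=\{j:\tau_{ji}<\infty\}$, and let
$h_i:=\max_{j\in\underline i}\tau_{ji}$. For $a\ge h_i$, let $Z^i(a)$ be the
stabilizing solution of the algebraic Riccati equation for these data. On
$[0,h_i]$, continue $Z^i$ backward using~\eqref{eq:gain} and~\eqref{eq:riccati},
with the weight $\Omega^P$ and the informed set $\{j:\tau_{ji}\le a\}$. Denote
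the resulting gain by $F^i(a)$, and define
\[
\F(P)_i:=Z^i(0)_{ii},\qquad g_{:i}(a):=F^i(a)\Phi^i(a),\qquad
\dot\Phi^i=(\hat A+BF^i)\Phi^i,\quad\Phi^i(0)=E_i .
\]

\begin{thm}\label{thm:local}
Suppose Assumption~\ref{ass} holds and every $\beta_k$ is local. The iteration
$P\mapsto\F(P)$ started at $P_i=\bar X_{ii}$ is well defined and converges
geometrically to the fixed point $P_i=X(\tau_{:i})_{ii}$. With $g$ computed at
this fixed point, the optimal policy of Theorem~\ref{thm:main} is
\begin{equation}\label{eq:agent}
\begin{aligned}
d\mu_i&=d\hat x_i-(A_i\hat x_i+B_iu_i)\,dt,\\
\eta_{ji}(t)&=\int_0^tg_{ji}(t-s+\tau_{ji})\,d\mu_i(s)\qquad(j\in\underline i),\\
u_j(t)&=F_{d,j}\hat x_j(t)+\sum_{i:\,\tau_{ji}\le t}\eta_{ji}(t-\tau_{ji}).
\end{aligned}
\end{equation}
Each map $d\mu_i\mapsto\eta_{ji}$ is a sum of finitely many FIR blocks and one
delayed stable finite-dimensional LTI system.
\end{thm}

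\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Agent $i$ thus sends agent $j$ one signal $\eta_{ji}$, which has the dimension
of $u_j$. Each evaluation of $\F$ amounts to solving an additive-noise problem
with a block-diagonal term added to the cost.

The $\beta_k$ enter~\eqref{eq:agent} only through $\hat x_i$. In the
state-feedback case $\hat x_i=x_i$, an agent that measures $x_i$ therefore does
not need to measure any noise. Since $x_i$ is adapted to $\G^i$, the controller
remains optimal under this smaller information structure.

\section{Limiting cases}\label{sec:limits}

We now remove the multiplicative noise, the delays, and the communication in
turn. Let $\mathbb S_\tau$ be the set of causal LTI systems whose $(j,i)$ block
is delayed by $\tau_{ji}$, and is zero if $\tau_{ji}=\infty$.

\begin{cor}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[1)] Let $q=0$, and let the delays and the Riccati assumptions be those
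of~\cite{KL20} or~\cite{KL22}. Use the stationary start given by the stabilizing
Kalman filters. Then~\eqref{eq:agent} is a stabilizing controller in
$\mathbb S_\tau$ that solves the $\mathcal H_2$ problem of those papers.
\item[2)] If all delays are zero, then $u=(F_d+F(0))\hat x$, and $X(0)$ solves
the stochastic algebraic Riccati equation
$\hat A^\tp X+X\hat A+Q=F^\tp RF$.
\item[3)] If all noises are local and $\tau_{ji}=\infty$ for $j\ne i$, then
$u_i=(F_{d,i}+F^i)\hat x_i$ with a constant gain $F^i$, and $P_i$ solves the
stochastic algebraic Riccati equation of agent $i$ alone.
\end{enumerate}
\end{cor}

\begin{proof}
1) By~\cite[Lem.~3]{KL22}, the stabilizing controllers in $\mathbb S_\tau$ are
exactly those of the form $u=F_d\hat x+\mathcal Q\dot\nu$ with
$\mathcal Q\in\mathcal H_\infty\cap\mathbb S_\tau$. By A4, a finite closed-loop
$\mathcal H_2$ norm forces $\mathcal Q\in\mathcal H_2$. The policy is then
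admissible, and $J$ equals the squared norm. In~\eqref{eq:agent} we have
$d\mu_i=K_i\,d\nu_i$ with $K_i$ constant, and $g$ decays exponentially.
So~\eqref{eq:agent} belongs to this class, and it is optimal within it.

2) All $d_k$ vanish, so only $r=0$ occurs. The ray through $0$ is constant, and
the derivative in~\eqref{eq:riccati} is zero.

3) Here $\underline i=\{i\}$ and $h_i=0$. Hence $Z^i\equiv P_i$, and
$P_i=\F(P)_i$ is the stated equation.
\end{proof}

\section{Conclusion}

The agent-level solution of~\cite{KL20} extends to state- and input-dependent
noise once the Riccati equation is indexed by waiting vectors. For local noise,
the regulator keeps its LTI and FIR architecture, and the agents' Riccati
equations are coupled through $N$ matrices of local size. For shared noise, we
obtained an exact series with a geometric truncation error, but we do not claim
a finite realization. We have not treated noisy output feedback with unmeasured
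multiplicative noise, where the input affects the quality of the estimate.

\appendix

\section{Definition of the kernels}\label{app:kernels}

A \emph{word} is a finite list $\sigma=(k_1,s_1)\cdots(k_n,s_n)$ of
\emph{letters} with $0<s_1<\dots<s_n$. Its \emph{birth time} is
$s(\sigma):=s_n$. The empty word $\emptyset$ has birth time $0$. The measure
$d\sigma$ sums over $n$ and the $k_l$, integrates over the $s_l$, and gives mass
one to $\emptyset$. We use three standard facts about the Wiener--It\^o
expansion~\cite{Ito}, \cite[Ch.~1]{Nualart}.
\begin{enumerate}
\item[K1.] Every square-integrable function $\zeta$ of $W$ is a unique sum of
iterated It\^o integrals of a deterministic \emph{kernel} $\zeta(\sigma)$. Every
square-integrable kernel occurs, and $\E|\zeta|^2=\int|\zeta(\sigma)|^2d\sigma$.
\item[K2.] The variable $\zeta$ is measurable with respect to
$\{W_k(s):s\le t_k\}_k$ if and only if its kernel vanishes on the words that
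contain a letter $(k,s)$ with $s>t_k$.
\item[K3.] For adapted square-integrable $f$, the kernel of $\int_0^tf\,dW_k$
equals $f(s;\sigma')$ on the word $\sigma'(k,s)$ if $s\le t$. It vanishes on all
other words.
\end{enumerate}
Statements about kernels are understood to hold almost everywhere. The kernel of
an adapted process vanishes for $t<s(\sigma)$. For $t\ge s(\sigma)$, the waiting
vector of a word is
\[
r(t,\sigma):=\bigvee_{l}\bigl(d_{k_l}\ominus(t-s_l)\bigr),\qquad
r(t,\emptyset):=0 .
\]
It satisfies $r(t+a,\sigma)=r(t,\sigma)\ominus a$ and
$r(s,\sigma'(k,s))=r(s,\sigma')\vee d_k$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1 and 2 convert~\eqref{eq:opt} into a deterministic problem for kernels.
Steps 3--5 construct $X$ and prove part~(a). Steps 6 and 7 prove parts (b)
and~(c).

\step{Step 1 (proof of Lemma~\ref{lem:filter}).}
Fix an agent and drop the index $i$. Let $\Psi$ be the continuous invertible
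solution of $d\Psi=A\Psi\,dt+\sum_kG_k\Psi\,d\beta_k$ with $\Psi(0)=I$. Then
$\xi:=\Psi^{-1}x^0$ satisfies
\[
d\xi=\Psi^{-1}B_1\,dw,\qquad dy^0=C_2\Psi\xi\,dt+D_{21}\,dw .
\]
Conditionally on $\beta$, this is a linear Gaussian system. Its coefficients are
continuous and depend causally on the $\beta_k$ that the agent measures. By the
Kalman--Bucy theorem~\cite[Chs.~10 and~12]{LS}, its innovation $\nu$ is a
standard Brownian motion that is causally equivalent to $y^0$. Moreover, the
error $\xi(t)-\hat\xi(t)$ is centered Gaussian and independent of $\nu$ on
$[0,t]$. Given $\beta$, different agents are independent. The conditional law of
$(\nu_1,\dots,\nu_N)$ does not depend on $\beta$, so these processes are
independent of $\beta$.

Put $\hat x:=\Psi\hat\xi+(x-x^0)$ and
$Y:=\Psi\operatorname{cov}(\xi-\hat\xi\mid\beta)\Psi^\tp$. It\^o's product rule
gives~\eqref{eq:filter}, which proves (i). Given $\beta$, the errors
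$x_i(t)-\hat x_i(t)$ are centered, mutually independent, and independent of all
innovations up to time $t$. This proves (ii).

For (iii), $Y$ is constant if the start is stationary, so suppose $x(0)=0$. The
matrix $\E Y(t)$ is the least error covariance for estimating $x^0(t)$ from
$\beta$ and from $y^0$ on $[0,t]$. If $w$ on $[0,h]$ is also revealed, the
estimation problem at time $t+h$ becomes a shifted copy of the problem at time
$t$. Hence $\E Y(t+h)\succeq\E Y(t)$. If $B_1=0$, then $Y=0$. Otherwise, the
observer with the constant gain $L$ of A2 has an error $e$ that satisfies
\[
de=(A+LC_2)e\,dt+\sum_kG_ke\,d\beta_k+(B_1+LD_{21})\,dw .
\]
Its second moments are bounded and dominate $\E Y(t)$, so $\E Y(t)$ converges.
Finally, $Y(t)\preceq\operatorname{cov}(x^0(t)\mid\beta)$, so all moments of $Y$
are locally bounded. Taking expectations in~\eqref{eq:filter} gives
$\frac d{dt}\E Y=\mathcal L(\E Y)-\E KK^\tp$. Averaging over $[0,T]$ completes
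the proof of (iii).

\step{Step 2 (kernel equations).}
The $j$th block of~\eqref{eq:reduced} is driven only by $v_j$ and by signals
that agent $j$ knows without delay. Hence $u_j$ is adapted to $\G^j$ if and only
if $v_j$ is. By Lemma~\ref{lem:filter}(i) and K2, this is equivalent to
\begin{equation}\label{eq:constraint}
v_j(t;\sigma)=0\quad\text{whenever }r_j(t,\sigma)>0 .
\end{equation}
Write $x(t;\sigma)$ for the kernel of $\hat x(t)$. By K3,
equation~\eqref{eq:reduced} becomes
\begin{equation}\label{eq:kernel}
\begin{aligned}
\dot x(t;\sigma)&=\hat Ax(t;\sigma)+Bv(t;\sigma)
 &&\text{for }t>s(\sigma),\\
x(s;\sigma)&=\hat G_kx(s;\sigma')+H_kv(s;\sigma')+b_k(s;\sigma')
 &&\text{for }\sigma=\sigma'(k,s),
\end{aligned}
\end{equation}
with $x(0;\emptyset)=0$. Given $v$, these equations determine $x$ by induction
on the length of the word, so they are equivalent to~\eqref{eq:reduced}.

We also have
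\begin{equation}\label{eq:birth}
b_k(s;\sigma')\ne0\quad\Longrightarrow\quad r(s,\sigma')\vee d_k=d_k .
\end{equation}
If $b_k$ is constant, this holds because $\sigma'=\emptyset$. If $W_k$ is a
component of $\nu_i$, then $\sigma'$ contains only noises $\beta_l$ with
$i\in I_l$, and these satisfy $d_l\le\tau_{:i}=d_k$.

\step{Step 3 (an auxiliary problem).}
Let $\Aux(r,\xi)$ be the problem of minimizing
$\E\int_0^\infty|\hat Cx+D_{12}v|^2dt$ subject to~\eqref{eq:hom} with
$x(0)=\xi$. The input $v$ is square integrable, and $v_j$ is adapted to $\G^j$
and vanishes on $[0,r_j)$. The kernels obey~\eqref{eq:constraint}
and~\eqref{eq:kernel} with $b_k=0$ and $x(0;\emptyset)=\xi$.

Mean-square stability implies that $\hat A$ is Hurwitz and that
$(\xi,v)\mapsto x$ is a bounded map into $L^2$~\cite{Damm}. On the Hilbert space
of inputs that are feasible for $r=0$, the cost is therefore
\[
\langle v,\mathcal Mv\rangle+2\langle v,\mathcal N\xi\rangle+\xi^\tp\bar X\xi,
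\]
where $\mathcal M$ and $\mathcal N$ are bounded, and
$\mathcal M\succeq\varepsilon I$ by A4. Let $\Pi_r$ be the orthogonal projection
that sets $v_j$ to zero on $[0,r_j)$. The unique minimizer of $\Aux(r,\xi)$ is
\[
v=-(\Pi_r\mathcal M\Pi_r+I-\Pi_r)^{-1}\Pi_r\mathcal N\xi .
\]
The inverse has norm at most $\max(1,1/\varepsilon)$, and $\Pi_r$ is strongly
continuous in $r\in[0,\infty]^N$. The minimizer is thus linear in $\xi$ and
continuous in $r$. We \emph{define} $X(r)$ by letting $\xi^\tp X(r)\xi$ be the
minimum. Then $X$ is continuous and $0\preceq X\preceq\bar X$. For some $c_1$
independent of $r$, the minimizer satisfies
\begin{equation}\label{eq:energy}
\E\int_0^\infty(|x|^2+|v|^2)\,dt\le c_1|\xi|^2 .
\end{equation}

\step{Step 4 (the Riccati equation).}
Take a feasible pair for $\Aux(r,\xi)$, and group the nonempty words by their
\emph{first} letter $(k,s)$. Within one group, delete that letter and shift time
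by $s$. By~\eqref{eq:constraint} and~\eqref{eq:kernel}, the resulting kernels
form a feasible pair for
\begin{equation}\label{eq:sub}
\Aux\bigl((r\ominus s)\vee d_k,\ \hat G_kx(s;\emptyset)+H_kv(s;\emptyset)\bigr).
\end{equation}
By K1, the total cost equals the cost on the empty word plus the costs of these
pairs, summed over $k$ and integrated over $s$. It is therefore at least the
objective of~\eqref{eq:T} at $v(\cdot\,;\emptyset)$.

Conversely, take any input that is feasible in~\eqref{eq:T}. Place it on the
empty word, and place the minimizer of~\eqref{eq:sub} on each group. By the
continuity in Step~3 and by~\eqref{eq:energy}, this kernel is measurable and
square integrable. It defines a feasible input for $\Aux(r,\xi)$, and its cost
equals the objective of~\eqref{eq:T}. Hence $X=\T X$. Applying A4 to the same
construction shows that
\begin{equation}\label{eq:coercive}
\text{the objective of~\eqref{eq:T} with $\xi=0$ is at least }
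\varepsilon\int_0^\infty|v|^2da .
\end{equation}

Since $(r\ominus a)\ominus a'=r\ominus(a+a')$, the cost-to-go of~\eqref{eq:T}
from time $a$ is $X(r\ominus a)$. By the principle of optimality, on any
interval $[0,T]$ this is the value of a finite-horizon problem with terminal
weight $X(r\ominus T)$. The weights of that problem are continuous and positive
semidefinite, with $R\succeq D_{12}^\tp D_{12}\succ0$. Its set of active inputs
changes only at the times $r_j$. Classical finite-horizon linear-quadratic
theory now gives~\eqref{eq:riccati}, and it shows that the minimizer
of~\eqref{eq:T} is $v=F(r\ominus a)x$.

The minimizer of $\Aux(r,\xi)$ must minimize~\eqref{eq:T} on the empty word
and~\eqref{eq:sub} on almost every group. By induction on the length of the
word, it satisfies
\begin{equation}\label{eq:auxfeedback}
v(t;\sigma)=F\bigl((r\ominus t)\vee r(t,\sigma)\bigr)\,x(t;\sigma).
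\end{equation}
In particular, its kernels vanish on all words that contain an additive letter.

\step{Step 5 (convergence).}
Add to $\Aux(r,\xi)$ the restriction that $v$ vanish on words of length at least
$m$. For $m=0$, the value is $\bar X$. The restriction is given by a projection
that commutes with $\Pi_r$, so Step~3 applies to it. The decomposition of Step~4
lowers $m$ by one. By induction, the restricted value is $X_m(r)$, and so
$X_m\succeq X$.

For the unrestricted minimizer, let $e_m$ be the part of the left side
of~\eqref{eq:energy} that comes from words of length at least $m$. Each word of
length $m+1$, together with its extensions, carries the minimizer of an
auxiliary problem. By~\eqref{eq:energy} and~\eqref{eq:kernel},
\[
e_{m+1}\le c_1\int_{|\sigma|=m+1}|x(s(\sigma);\sigma)|^2d\sigma
\le c_1c_2\,(e_m-e_{m+1}),\qquad
c_2:=\sum_k\bigl\|\bmat{\hat G_k&H_k}\bigr\|^2 .
\]
Hence $e_m\le c_1\theta^m|\xi|^2$, where $\theta:=c_1c_2/(1+c_1c_2)$.

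Now set the minimizing input to zero on words of length at least $m$. This is a
feasible perturbation of a minimizer, so the first-order change in cost is zero.
The truncated input therefore costs at most
\begin{equation}\label{eq:trunc}
\xi^\tp X(r)\xi+\|\mathcal M\|\,c_1\theta^m|\xi|^2 .
\end{equation}
This bounds $\xi^\tp X_m(r)\xi$ from above and proves part~(a).

\step{Step 6 (lower bound).}
Let $u$ be admissible. Fix a word $\sigma$, and evaluate all matrices at
$r=r(t,\sigma)$. By~\eqref{eq:constraint}, $v(t;\sigma)$ is supported on the
informed agents, so $v^\tp RR^{[r]}=v^\tp$. Equations~\eqref{eq:gain},
\eqref{eq:riccati}, and~\eqref{eq:kernel} then give
\[
\frac d{dt}|x|_{X(r)}^2+|\hat Cx+D_{12}v|^2
+\sum_k|\hat G_kx+H_kv|_{X(r\vee d_k)}^2=|v-Fx|_R^2 .
\]
Integrate over $t\in[s(\sigma),T]$, and then over all words born before $T$.
Every term is finite, by K1 and the boundedness of $X$.

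By the second line of~\eqref{eq:kernel}, the boundary terms at the birth times
add up to
\[
\int_0^T\!\!\int\sum_k
|\hat G_kx(t;\sigma)+H_kv(t;\sigma)+b_k(t;\sigma)|^2_{X(r(t,\sigma)\vee d_k)}
\,d\sigma\,dt .
\]
The terms with $k$ multiplicative cancel the sum over $k$ in the previous
display. By~\eqref{eq:birth}, the terms with $k$ additive equal
$\int_0^T\E|b_k(t)|^2_{X(d_k)}dt$. We obtain
\begin{equation}\label{eq:identity}
\E\int_0^T|\hat C\hat x+D_{12}v|^2dt+V(T)
=\int_0^T\sum_k\E|b_k(t)|_{X(d_k)}^2dt
+\int_0^T\!\!\int|v-Fx|_R^2\,d\sigma\,dt,
\end{equation}
where $V(T):=\int|x(T;\sigma)|^2_{X(r(T,\sigma))}d\sigma$ lies between $0$ and
$\|\bar X\|\,\E|\hat x(T)|^2$.

By admissibility and Lemma~\ref{lem:filter}(ii), $\E|\hat x(T)|^2$ is bounded
along some sequence $T\to\infty$. Divide~\eqref{eq:identity} by $T$ and pass to
the limit along this sequence. Lemma~\ref{lem:filter}(ii)--(iii) gives
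$J(u)\ge J^\star$.

\step{Step 7 (attainment).}
Define kernels recursively by~\eqref{eq:kernel} and
\begin{equation}\label{eq:feedback}
v(t;\sigma)=F(r(t,\sigma))\,x(t;\sigma).
\end{equation}
They satisfy~\eqref{eq:constraint}, and they vanish on words with no additive
letter. Any other word is uniquely of the form $\sigma^0(k,s)\sigma^1$, where
$k$ is additive and $\sigma^1$ has only multiplicative letters.

Fix $(\sigma^0,k,s)$. The initial value at $\sigma^0(k,s)$ is
$b_k(s;\sigma^0)$. By~\eqref{eq:birth} and~\eqref{eq:auxfeedback}, the kernels
indexed by $\sigma^1$ are those of the minimizer of
$\Aux(d_k,b_k(s;\sigma^0))$, shifted by $s$. Hence~\eqref{eq:energy} and
Lemma~\ref{lem:filter}(iii) give
\[
\int_0^T\!\!\int(|x|^2+|v|^2)\,d\sigma\,dt
\le c_1\int_0^T\sum_k\E|b_k(s)|^2ds=O(T).
\]
By K1 and Step~2, these kernels define a policy with the required adaptedness.
The filter error does not depend on the policy and has bounded variance, so the
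policy is admissible. Solving the recursion and applying K3
gives~\eqref{eq:series}.

For this policy, the last term of~\eqref{eq:identity} vanishes. Since
$V(T)\ge0$, we get $J(u)\le J^\star$. This proves part~(b) and~\eqref{eq:cost}.

Keeping the terms $n<m$ in~\eqref{eq:series} replaces each auxiliary minimizer
by its truncation from Step~5. The energy bound persists with a larger constant,
so the truncated policy is admissible. Integrating~\eqref{eq:trunc} over
$(\sigma^0,k,s)$ bounds its cost by
\[
J^\star+\|\mathcal M\|\,c_1\theta^m
\Bigl(\sum_{i}\tr\Sigma_i+\sum_{k=1}^q|b_k|^2\Bigr).
\]
This completes the proof of part~(c). \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Every $W_k$ now belongs to a single agent $i$, and $d_k=\tau_{:i}$.

\step{Step 1 (the weights are constant).}
Let $r=\tau_{:l}\ominus a$, and suppose that agent $i$ is informed, that is,
$\tau_{il}\le a$. Then~\eqref{eq:triangle} gives $\tau_{jl}-a\le\tau_{ji}$ for
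all $j$, so
\begin{equation}\label{eq:reset}
r\vee\tau_{:i}=\tau_{:i}.
\end{equation}
Because $\hat A$ and $B$ are block-diagonal, a feasible trajectory
of~\eqref{eq:T} that starts on the informed agents stays on the informed agents.
Consider the term of~\eqref{eq:weights} for a noise of agent $i$ along such a
trajectory. It vanishes while $i$ is uninformed. Afterward, it involves only
$X(\tau_{:i})_{ii}$, by~\eqref{eq:reset}. We may therefore replace $\Omega_X$
in~\eqref{eq:T} by $\Omega^P$, where $P_i:=X(\tau_{:i})_{ii}$. The same holds
for $X_m$ and $P^m_i:=X_m(\tau_{:i})_{ii}\succeq P_i$.

\step{Step 2 (the fixed point).}
Take $r=\tau_{:i}\ominus h_i$, whose informed set is $\underline i$.
By~\eqref{eq:coercive}, the time-invariant problem on $\underline i$ with weight
$\Omega^P$ is coercive. So is the problem with the larger weight $\Omega^{P^m}$.
These problems thus have no invariant zeros on the imaginary axis. Since
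$\hat A$ is Hurwitz and the input weights are positive definite, their algebraic
Riccati equations have stabilizing solutions~\cite[Chs.~13--14]{ZDG}.

By dynamic programming, $Z^i(0)$ gives the value of~\eqref{eq:T} for
$r=\tau_{:i}$ and initial states in block $i$. Hence $P^{m+1}=\F(P^m)$ and
$P=\F(P)$. Theorem~\ref{thm:main}(a) gives the geometric convergence. Since the
minimizer is unique, the feedback $F(\tau_{:i}\ominus a)$ produces the input
$g_{:i}(a)\xi$ from the initial state $E_i\xi$.

\step{Step 3 (summing the series).}
We claim that, under~\eqref{eq:feedback}, a word with a nonzero kernel whose
last letter belongs to agent $i$ is born in block $i$ with waiting vector
$\tau_{:i}$. If that letter is additive, this follows from~\eqref{eq:birth}.
Otherwise, we argue by induction on the length. The parent word has a waiting
vector of the form $\tau_{:l}\ominus a$ and is supported on the informed agents.
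The new word can be nonzero only if $i$ is informed, and then~\eqref{eq:reset}
applies. This proves the claim.

For a word $\sigma=\sigma'(k,s)$ ending in a letter of agent $i$, it follows
that
\[
v(t;\sigma)=g_{:i}(t-s)\,
\bigl(\hat G_kx(s;\sigma')+H_kv(s;\sigma')+b_k(s;\sigma')\bigr)_i .
\]
By~\eqref{eq:reduced}, $d\mu_i=\sum_k(\hat G_k\hat x+H_kv+b_k)_i\,dW_k$. So K3
gives $v(t)=\sum_i\int_0^tg_{:i}(t-s)\,d\mu_i(s)$. Since $g_{ji}$ vanishes on
$[0,\tau_{ji})$, this is~\eqref{eq:agent}. Conversely, any locally
square-integrable solution of the closed-loop equations satisfies the same
kernel recursion, so the solution is unique.

\step{Step 4 (realization).}
Between consecutive values of $\tau_{ji}$, the Riccati equation for $Z^i$ has
constant coefficients. On each such interval, $(\Phi^i,Z^i\Phi^i)$ solves the
associated linear Hamiltonian system, and $g_{:i}$ is a constant linear function
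of this pair. Thus $g_{:i}$ is given there by a matrix exponential restricted to
a bounded interval, which is the impulse response of an FIR block. On
$[h_i,\infty)$, the gain $F^i$ is constant and stabilizing, which yields the
delayed stable LTI system. \qed

\end{document}
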